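# On the Best Possible Accuracy of Set Covering Bounds for the Vehicle Routing Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bramel and Simchi-Levi proved that the linear relaxation of the set covering formulation of the Vehicle Routing Problem with Time Windows is asymptotically exact for $n$ independent random customers whose parameters have a Lipschitz density. They state an absolute error of $O(n^{8/9})$. We ask how far this can be reduced. With locations uniform on a square, we construct a Lipschitz density for which the error is at least $n^{3/5-o(1)}$, and a continuous one for which it is at least $n^{3/4-o(1)}$. The second exponent is exact, since every bounded density has expected error $O(n^{3/4}\log^2 n)$.

The obstacle is not peculiar to set covering. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, there is one fixed distribution of customers, with a continuous parameter density, on which every randomized polynomial-time algorithm misses the optimal cost by more than $n^{3/4-\epsilon}$ with probability at least $1/3$. This holds for every $\epsilon>0$ and infinitely many $n$, and it holds with exponent $3/5$ for a Lipschitz density. The exact exponent for Lipschitz densities remains open between $3/5$ and $3/4$.

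---

In the Vehicle Routing Problem with Time Windows (VRPTW), identical vehicles leave a depot, collect loads from customers during prescribed intervals, and return. One seeks routes of least total length that serve everyone and overload no vehicle. The leading exact methods follow Desrochers, Desrosiers and Solomon (1992). They introduce a variable for every feasible route, solve the linear relaxation of the resulting set covering problem, and then add cuts or branch.

Bramel and Simchi-Levi (1997) explained the success of these methods by showing that, for random customers, the gap between the integer and fractional optima is $o(n)$. Their 1994 manuscript states the rate $O(n^{8/9})$. They give no lower bound, and we know of no later work that gives one or improves the rate.

The closest lower bounds concern the traveling salesman problem. Frieze and Pegden (2017) separated the Held–Karp bound from the optimal tour on random points, and Pegden and Sevekari (2020) showed that the separation survives comb inequalities of bounded size. Both papers find many isolated copies of one bad configuration, as we do in Section 4. In the plane their gaps are of order $\sqrt n$. For bin packing, the worst-case additive gap of the set covering relaxation is now known to be unbounded (OpenAI (2026), Doron-Arad (2026)), but it is at most logarithmic (Hoberg and Rothvoss (2017)). On the computational side, Reichman and Shinkar (2015) showed that several problems remain hard when parts of a worst-case instance are deleted at random. In the routing model customers are also duplicated at random, and the distribution must be fixed once for all $n$.

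Here we determine the exponent of the gap when the customer parameters have a continuous density. *It is $3/4$ in the worst case over distributions, and unless $\mathcal{NP}\subseteq\mathcal{BPP}$ no polynomial-time method achieves a smaller one for all of these distributions.*

Section 1 states the results and Section 2 describes the idea informally. Section 3 constructs the distributions. Sections 4, 5 and 6 prove the three theorems, and Section 7 discusses what they say about column generation in practice.

## 1 The Model and the Main Results

The depot is at the origin of the plane. Vehicles have unit speed and unit capacity, may wait, and must leave and return during $[0,1]$. Customer $i$ has a location $Y_i$ and parameters $(w_i,e_i,s_i,l_i)\in[0,1]^4$. Its load is $w_i$. Its service lasts $s_i$, starts no earlier than $e_i$, and ends no later than $l_i$.

Writing $c_r$ for the length of a feasible route $r$, let
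$$Z^{\rm LP}=\min\Big\{\sum_r c_ry_r \;\Big|\; \sum_{r\ni i}y_r\ge1\ \ \forall i,\quad y\ge0\Big\},$$
and let $Z^*$ be the same minimum over integer $y$. Deleting a customer from a route keeps it feasible and does not lengthen it. Hence in both problems we may assume that each customer is covered exactly once.

The $n$ customers are independent. Each has a location drawn from $\mu$ and, independently, parameters drawn from a density $\phi$. We call $(\mu,\phi)$ *admissible* if a customer can almost surely be served by a vehicle of its own. In particular $|Y_i|\le1/2$.

For rational $q\in[-1,1]$, let $\mathcal D_q$ consist of the densities on $[0,1]^4$ that are

- Hölder continuous of order $q$, if $q>0$;
- continuous, if $q=0$;
- in $L^{1/|q|}$, if $q<0$.

Thus $\mathcal D_1$ is the class studied by Bramel and Simchi-Levi, and $\mathcal D_{-1}$ contains every density. Put
$$\kappa=\frac{3}{4+q}.$$

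**Theorem 1.1** *For each rational $q\in[-1,1]$ there are a constant $C$ and an admissible pair $(\mu,\phi)$, with $\mu$ uniform on a square and $\phi\in\mathcal D_q$, such that, almost surely,*
$$Z^*-Z^{\rm LP}\ \ge\ n^{\kappa}e^{-C\sqrt{\log n}}\qquad\text{for all large } n.$$
*The expected gap satisfies the same bound. No feasible route has more than three customers.*

In the next theorem, an algorithm may read any binary digits of the data and runs in time polynomial in $n$.

**Theorem 1.2** *Suppose $\mathcal{NP}\not\subseteq\mathcal{BPP}$. For each rational $q\in[-1,1]$ there is an admissible pair $(\mu,\phi)$ with $\phi\in\mathcal D_q$ and the following property. For every $\epsilon>0$ and every randomized polynomial-time algorithm, whose output we denote by $\hat Z$,*
$$\Pr\big(|\hat Z-Z^*|>n^{\kappa-\epsilon}\big)\ge\tfrac13\qquad\text{for infinitely many } n.$$
*The number of customers on a feasible route is bounded by an absolute constant.*

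In this theorem $\mu$ is singular, and we do not claim that $\phi$ can be sampled efficiently. The third theorem shows that the first two are sharp when $q\le0$.

**Theorem 1.3** *Let $q\in(-1,0]$ be rational, and let $(\mu,\phi)$ be admissible with $\phi\in\mathcal D_q$. (For $q=0$ it suffices that $\phi$ is bounded.) There is a bound $L\le Z^{\rm LP}$, computable in polynomial time, such that*
$$E[Z^*-Z^{\rm LP}]\le E[Z^*-L]=O(n^{\kappa}\log^2n).$$

The worst-case exponent is therefore exactly $3/4$ for continuous densities, and exactly $3p/(4p-1)$ for densities in $L^p$ with $p>1$ rational. The existence of a density alone guarantees no exponent below 1. For Lipschitz densities, $8/9$ can be replaced by any number above $3/4$ and by no number below $3/5$. We have not closed this last interval.

## 2 Motivation

This section is informal and is not used in the proofs. Suppose that each customer carries a small number $x$, has load $1/3+x$, and needs time $1/6-x$. Suppose also that all work must be done in a period of length $1/2$. Any two nearby customers can then share a vehicle. For three customers, the capacity requires $\sum x\le0$, while the clock requires that the distance between them be at most $\sum x$. So three customers share a vehicle only if their numbers add up to zero and they are at the same place.

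Now reduce each load and each service time by about $\delta$. The problem then distinguishes customers to within $\delta$ in three coordinates: $x$ and the two coordinates of location. This leaves room for about $\delta^{-3}$ separate packing problems, and Behrend's construction prevents accidental zero sums between them. Each packing problem can affect the cost by a constant, because what is at stake is a trip from the depot.

A density in $\mathcal D_q$ can put mass about $\delta^{2+q}$ on each value of $x$. A given value at a given place then has probability about $\delta^{4+q}$. The packing problems become populated when $n\approx\delta^{-(4+q)}$, and at that point there are $\delta^{-3}\approx n^{\kappa}$ of them.

For Theorem 1.1 each packing problem has six customers. For Theorem 1.2 it encodes a large instance of three-dimensional matching. The difficulty there is that the number of customers of each kind is roughly Poisson, while a matching constraint needs exactly one. We overcome this with the observation that the *minimum* of suitably many independent Poisson variables equals one with probability close to one.

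## 3 The Construction

Fix an integer $k\ge3$. In Sections 3–5, implied constants depend only on $k$ and $q$ unless stated otherwise, and $e^{\pm O(j)}$ denotes a factor between $e^{-Cj}$ and $e^{Cj}$. Put
$$\sigma=\frac1{2k},\qquad \theta=\frac1{8k^2},$$
and let $b$ be the least integer with $2^{-b}\le\theta/2$. All customers lie in the square $A=(1/16,0)+[0,2^{-b}]^2$. Its diameter is at most $\theta$, and $1/16\le|Y|\le1/8$ on $A$.

### The Customers

A *heavy* customer has parameters in the box $[1-\sigma,1]\times[\frac18,\frac14]\times[0,\frac14]\times[\frac34,\frac78]$. It can be served alone.

A *light* customer has a *role*, a number $x$ and a scale $\delta>0$, with
$$|x|+2\delta<\theta/k. \tag{1}$$
It also has four coordinates $(u,v,\alpha,\beta)\in[\delta,2\delta]^2\times[\theta,2\theta]^2$. Its load is $w=1/k+x-u$. With $\tau=\sigma-x-v$, its other parameters are as follows.

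| role | $e$ | $s$ | $l$ |
|---|---|---|---|
| head | $1/4-\alpha$ | $\tau+\alpha$ | $3/4-\beta$ |
| middle | $1/4+\alpha$ | $\tau$ | $3/4-\beta$ |
| tail | $1/4+\alpha$ | $\tau+\beta$ | $3/4+\beta$ |

A feasible route with $k$ customers is called *full*. For a sequence of customers, let $d$ be the distance traveled from the first to the last.

**Lemma 3.1** *A heavy customer shares a route with no one, and no route has more than $k$ customers. Any $k-1$ or fewer light customers, in any order, form a feasible route. A sequence of $k$ light customers is feasible if and only if it consists of a head, then $k-2$ middles, then a tail, and*
$$\sum x_i\le\sum u_i,\qquad d\le\sum(x_i+v_i). \tag{2}$$

**Proof.** By (1), a light load differs from $1/k$ by less than $\theta/k$. So it exceeds $\sigma$, any $k-1$ light loads fit in a vehicle, and no $k+1$ do. Every light window lies within $[1/8,7/8]$, so the trips from and to the depot impose no restriction.

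Every light window contains $[\frac14+2\theta,\frac34-2\theta]$. One service and one trip inside $A$ together take at most $\sigma+4\theta$, and $(k-1)(\sigma+4\theta)=\frac12-4\theta$. This proves the claim about $k-1$ customers.

For $k$ customers, the first inequality in (2) is the capacity constraint. Feasibility also requires $e_1+\sum s_i+d\le l_k$. Since $\sum\tau_i=\frac12-\sum(x_i+v_i)$, this reads $d+\Pi\le\sum(x_i+v_i)$, where
$$\Pi=\big(e_1-\tfrac14\big)+\big(\tfrac34-l_k\big)+\sum_{\rm heads}\alpha_i+\sum_{\rm tails}\beta_i .$$
From the table, $\Pi=0$ if the roles are as stated, and $\Pi\ge\theta$ otherwise. By (1), $\sum(x_i+v_i)<\theta$. The stated conditions are therefore necessary.

Suppose they hold. Start the first service at $e_1$ and never wait. The last service ends by $l_k$. The first ends at $\frac14+\tau_1\ge\frac14+2\theta$, so no later service starts too early. All services but the last end by $l_k-s_k=\frac34-\tau_k\le\frac34-2\theta$, so none ends too late. ∎

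### The Cost

Define
$$B=2\sum_{\rm heavy}|Y_i|+\frac2{k-1}\sum_{\rm light}|Y_i| .$$
The *saving* of a full route $r$ is $g_r=\frac2{k-1}\sum_{i\in r}|Y_i|-c_r$. If all its customers are within distance $\Delta$ of a point $P$, then
$$g_r=\frac{2|P|}{k-1}+O(\Delta). \tag{3}$$
Let $W$ be the largest total saving of a family of disjoint full routes.

**Lemma 3.2** *We have $B-W\le Z^*\le B-W+O(\sqrt n)$. Moreover, suppose $y$ gives each full route a weight in $\{0,\frac12,1\}$ and covers each customer at most once. Then*
$$Z^{\rm LP}\le B-\sum_r y_rg_r+O(\sqrt n).$$

**Proof.** A route with at most $k-1$ light customers costs at least $2\max_{i\in r}|Y_i|\ge\frac2{k-1}\sum_{i\in r}|Y_i|$. This gives $Z^*\ge B-W$.

Any set $U$ of light customers can be served at cost $\frac2{k-1}\sum_U|Y_i|+O(\sqrt n)$ by the tour partitioning method of Haimovich and Rinnooy Kan (1985). Take a path through $U$ of length $O(\sqrt n)$, which exists for any $n$ points in a unit square (Few (1955)), and cut it into groups of $k-1$. A group whose part of the path has length $\ell$ costs at most $3\ell$ plus twice its mean distance from the depot. An incomplete last group costs $O(1)$.

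Given $y$, let $U_1$ be the light customers that $y$ does not cover at all, and let $U_2$ be those that it covers less than once. Serve each of $U_1$ and $U_2$ as above with weight $\frac12$, and serve the heavy customers alone. This proves the bound on $Z^{\rm LP}$. If $y$ is integral, then $U_1=U_2$ and the solution is integral, which proves the upper bound on $Z^*$. ∎

Replacing one customer changes each of $Z^*$, $Z^{\rm LP}$ and $W$ by at most 1. By the bounded differences inequality (McDiarmid (1989)), each such variable $X$ satisfies
$$\Pr\big(|X-EX|>\sqrt n\log n\big)\le2e^{-2\log^2n}. \tag{4}$$

### Planting a Pattern

A *pattern* is a finite set of pairs, each consisting of a role and an integer *label* $h$. An *edge* of the pattern is a multiset of one head, $k-2$ middles and one tail whose labels add up to zero. Put $R=k\max|h|+1$.

We make many copies of a pattern by the device of Ruzsa and Szemerédi (1978), which rests on the following sets of Behrend (1946). For each $M\ge1$ there is a set $S\subseteq\{1,\dots,M\}$ of size $Me^{-O(\sqrt{\log M})}$, computable in time polynomial in $M$, in which
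$$z_1+\dots+z_{k-1}=(k-1)z_k\quad\text{implies}\quad z_1=\dots=z_k. \tag{5}$$

To recall the construction, let $M$ be large, $t=\lceil\sqrt{\log M}\rceil$ and $D=\lfloor M^{1/t}/k\rfloor$. Consider the numbers with $t$ digits in base $kD$, all digits less than $D$. Keep those with the most common sum of squared digits, and add 1 to each. At least $D^{t}/(tD^2)$ numbers remain. No carries occur in (5), so (5) follows from the strict convexity of a ball.

For an integer $j\ge4$, called a *level*, put
$$\delta_j=2^{-j^2},\qquad \omega_j=(2k)^{-j},\qquad M_j=\Big\lfloor\frac{\omega_j}{24k^3R\,\delta_j}\Big\rfloor .$$
The pattern may be *planted* on level $j$ if $M_j\ge1$. Let $S_j$ be the Behrend set for $M_j$, so that
$$|S_j|\ge R^{-1}\delta_j^{-1}e^{-O(j)}. \tag{6}$$

For each $z\in S_j$, called a *copy*, and each element of the pattern, we create a *type* of light customer. It has the role of that element, the scale $\delta_j$, and the number
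$$x=\gamma\,\omega_j+3k\delta_j(\gamma Rz+h),\qquad \gamma=\begin{cases}-(k-1)&\text{for a tail,}\\ 1&\text{otherwise.}\end{cases}$$
The second term of $x$ has absolute value at most $3k^2\delta_jRM_j\le\omega_j/(8k)$. Hence $|x|+2\delta_j\le k\omega_j<\theta/k$, and (1) holds.

A *planting* is a finite or infinite set of levels with one pattern planted on each. Different levels may carry different patterns.

**Lemma 3.3** *The customers of a full route belong to a single level $j$ and a single copy, their types form an edge, and $d\le2k\delta_j$. Conversely, take $k$ customers of one copy on level $j$ whose types form an edge, with the head first and the tail last. They form a full route if $d\le k\delta_j$.*

**Proof.** Let $j$ be the least level on a full route. By (2), $|\sum x_i|\le2k\delta_j$.

Suppose that the levels $j_i$ of the customers are not all equal. If the tail is on level $j$, then $\sum\gamma_i\omega_{j_i}\le-(\omega_j-\omega_{j+1})$. Otherwise $\sum\gamma_i\omega_{j_i}\ge\omega_j-(k-1)\omega_{j+1}$. In both cases this sum has absolute value at least $\omega_j/2$. The remaining terms of $\sum x_i$ contribute at most $\omega_j/8$. So $|\sum x_i|\ge3\omega_j/8>2k\delta_j$, a contradiction.

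All the levels thus equal $j$, and
$$\sum x_i=3k\delta_j\Big(R\sum\gamma_iz_i+\sum h_i\Big).$$
The integer in parentheses must vanish. Since $|\sum h_i|<R$, both of its sums vanish, and (5) shows that the $z_i$ are equal. Now (2) gives $d\le\sum v_i\le2k\delta_j$.

For the converse, $\sum x_i=0$ and $\sum v_i\ge k\delta_j$, so (2) holds. ∎

### The Density

The *tent distribution* on an interval is the law of the average of two independent uniform points of that interval. On a box it is the product of such laws. Its density is Lipschitz on the whole space.

Given a planting, a random customer has each type on level $j$ with probability
$$\pi_j=2^{-j-\lceil(2+q)j^2\rceil}.$$
This lies between $2^{-j-1}\delta_j^{2+q}$ and $2^{-j}\delta_j^{2+q}$. Given the type, $(u,v,\alpha,\beta)$ has the tent distribution on its box. With the remaining probability the customer is heavy, again with the tent distribution on its box.

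**Lemma 3.4** *Level $j$ has total probability at most $2^{-j}$. For every planting, the resulting density $\phi$ is in $\mathcal D_q$, and $(\mu,\phi)$ is admissible for every $\mu$ supported in $A$.*

**Proof.** Consider the types of one role on level $j$. Their numbers $x$ differ by nonzero multiples of $3k\delta_j$ and lie in an interval of length $\omega_j/(4k)$. So the level has at most $1/\delta_j$ types in all, and its probability is at most $2^{-j}\delta_j^{1+q}\le2^{-j}$.

These types have disjoint supports. Within a role they are separated by $w$, and different roles are separated by $e$ or $l$. The map from $(u,v,\alpha,\beta)$ to $(w,e,s,l)$ is affine, has determinant $\pm1$, and has a linear part that depends only on the role. Hence the part $\phi_j$ of $\phi$ that comes from level $j$ has

- maximum $O(2^{-j}\delta_j^{q})$,
- Lipschitz constant $O(2^{-j}\delta_j^{q-1})$,
- support of volume $O(\delta_j)$.

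For $q>0$, the first two bounds give $|\phi_j(\xi)-\phi_j(\xi')|=O(2^{-j})|\xi-\xi'|^q$. For $q=0$, the series $\sum\phi_j$ converges uniformly. For $q<0$, the first and third bounds give $\|\phi_j\|_{1/|q|}=O(2^{-j})$. Summing over $j$ and adding the heavy part shows that $\phi\in\mathcal D_q$. Admissibility follows from Lemma 3.1. ∎

## 4 Proof of Theorem 1.1

Take $k=3$ and let $\mu$ be uniform on $A$. The pattern has two heads with labels $0,1$, two middles with labels $0,1$, and two tails with labels $0,-1$. It has exactly three edges,
$$(0,0,0),\qquad(0,1,-1),\qquad(1,0,-1).$$
Any two of them meet, and no element lies in all three. Plant this pattern on every sufficiently large level.

Put $p_j=\pi_j\delta_j^2/{\rm area}(A)$. Given a large $n$, let $j$ be the least planted level with $np_j\le1$. Since $p_j/p_{j-1}\ge e^{-O(j)}$, we have
$$np_j\ge e^{-O(j)},\qquad n=\delta_j^{-(4+q)}e^{\pm O(j)},\qquad j=O(\sqrt{\log n}). \tag{7}$$

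Divide $A$ into square cells of side $16\delta_j$. The *core* of a cell is the concentric square of side $\delta_j$. A *block* is a pair consisting of a cell and a copy on level $j$. Call a block *good* if the cell contains exactly six customers of that copy, one of each type, and all six are in the core. This has probability
$$n(n-1)\cdots(n-5)\,p_j^6\,(1-6\cdot256\,p_j)^{n-6}\ge e^{-O(j)} .$$
By (6) there are at least $\delta_j^{-3}e^{-O(j)}$ blocks. So, by (7), the number $G$ of good blocks satisfies
$$E[G]\ge n^{\kappa}e^{-O(\sqrt{\log n})}.$$

Consider a good block, and let $P$ be the center of its cell. By Lemma 3.3, a full route through one of its six customers has $d\le6\delta_j$ and uses only that copy. It cannot leave the cell, so it uses only these six customers. All three edges give full routes, since $d\le2\sqrt2\,\delta_j\le3\delta_j$ inside the core. By (3), each of these routes saves $|P|+O(\delta_j)$.

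Take a family of disjoint full routes with total saving $W$. It contains at most one route from each good block. In every good block, remove that route and give weight $\frac12$ to each of the three. No customer is covered more than once, and the saving in each good block grows by at least $|P|/2-O(\delta_j)\ge1/40$. Lemma 3.2 now gives
$$Z^*-Z^{\rm LP}\ge G/40-O(\sqrt n).$$
Since $\kappa\ge3/5$, the bound on the expected gap follows. The almost sure bound follows from (4) and the Borel–Cantelli lemma. ∎

## 5 Proof of Theorem 1.2

We use the following theorem of Petrank (1994). An *instance* consists of $3m$ elements and a family of triples, with each element in at most three triples. There is a constant $\rho>0$ for which it is $\mathcal{NP}$-hard to distinguish

- *yes-instances*, which contain $m$ disjoint triples, from
- *no-instances*, in which every family of disjoint triples has at most $(1-\rho)m$ members.

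We may take $\rho$ rational. Put $\eta=\rho/8$.

### Obtaining Exactly One Customer

**Lemma 5.1** *There are integers $\lambda$ and $T$ with $(3T+2)e^{-\lambda}\le\eta$ and the following property for all large $n$. Let $X_1,\dots,X_T$ count how many of $n$ independent trials fall in each of $T$ disjoint events of probability $\lambda/n$, and let $X=\min_i X_i$. Then $E[X\,\mathbf 1\{X\ge2\}]\le\eta$.*

**Proof.** Let $T=\lceil e^{\lambda}/\sqrt\lambda\rceil$. Then $(3T+2)e^{-\lambda}\to0$ as $\lambda\to\infty$. Also
$$X\,\mathbf 1\{X\ge2\}\le X_1\prod_{i=2}^T\mathbf 1\{X_i\ne1\}.$$
The expectation of the right side is $\lambda$ times the probability that, in $n-1$ trials, none of the last $T-1$ counts equals 1. As $n\to\infty$ it tends to
$$\lambda(1-\lambda e^{-\lambda})^{T-1}\le\lambda e^{1-\sqrt\lambda}.$$
This is less than $\eta$ when $\lambda$ is large. ∎

Fix such $\lambda$ and $T$, and take $k=3T+2$.

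We turn an instance into a pattern, encoding sets by numbers as in the classical reductions to partition problems (Garey and Johnson (1979)). Give each element $T$ middles of its own. Give each triple a head and a tail of its own. Number the heads and middles $1,\dots,N$, where $N=O(m)$, and give the $i$th the label
$$\sum_{t=1}^{k-1}i^t\,(kN^k)^{t-1}.$$
The digits of a sum of $k-1$ such labels, in base $kN^k$, are the first $k-1$ power sums of the indices. By Newton's identities they determine the multiset of indices.

Label the tail of a triple with minus the sum of the labels of its head and of the $3T$ middles of its elements. The edges of the pattern then correspond exactly to the triples, and $R=m^{O(1)}$.

### The Locations

Let $\mu$ be the law of $(1/16,0)+(V_1,V_2)$, where $V_1,V_2\in[0,1]$ are independent and have the following binary digits. Digit $i$ is zero if $i\le b$, or if $|i-j^2|\le k$ for some positive integer $j$. All other digits are independent fair bits. Thus $\mu$ is supported in $A$.

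A *cluster* of level $j$ is obtained by fixing the first $j^2$ digits of $V_1$ and $V_2$. There are $N_j=\delta_j^{-2}e^{\pm O(j)}$ clusters, all of equal probability. Each has diameter at most $\delta_j$. Any two are at distance at least $(2^{k+1}-1)\delta_j>2k\delta_j$.

In this section a *block* is a pair consisting of a cluster and a copy on level $j$. By Lemma 3.3, the full routes on level $j$ are formed by exactly those sets of $k$ customers that lie in one block and whose types form an edge.

Plant the pattern of an instance on level $j$, and take
$$n=\lambda N_j/\pi_j=\delta_j^{-(4+q)}e^{\pm O(j)}. \tag{8}$$
A given type in a given cluster then has probability exactly $\lambda/n$. Let $W_j$ be the largest total saving of disjoint full routes on level $j$. Choose a point $P$ in each cluster and put
$$\Gamma=\frac{2|S_j|}{k-1}\sum_P|P| .$$
By (6) and (8),
$$\Gamma\ge R^{-1}n^{\kappa}e^{-O(j)}. \tag{9}$$

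**Lemma 5.2** *For all large $j$, a yes-instance gives $E[W_j]\ge(1-\rho/4)m\Gamma$, and a no-instance gives $E[W_j]\le(1-\rho/2)m\Gamma$.*

**Proof.** Let $\nu$ be the largest number of disjoint full routes in a block. Its law is the same for all blocks. By (3), $E[W_j]=(1+O(\delta_j))\,\Gamma\,E[\nu]$.

In a yes-instance, fix $m$ disjoint triples. Each of them gives a full route unless one of its $k$ types is absent from the block. A given type is absent with probability at most $e^{-\lambda}$. Hence
$$E[\nu]\ge(1-ke^{-\lambda})m\ge(1-\rho/8)m.$$

Now consider a no-instance. For an element $a$, let $X_a$ be the least number of customers in the block among the $T$ middle types of $a$. A route whose triple contains $a$ uses one customer of each of these types. So a disjoint family contains at most $X_a$ such routes.

Discard from the family every route whose triple contains an element with $X_a\ge2$. The remaining routes correspond to disjoint triples. Therefore
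$$\nu\le(1-\rho)m+\sum_aX_a\mathbf 1\{X_a\ge2\}.$$
By Lemma 5.1, $E[\nu]\le(1-\rho+3\eta)m=(1-5\rho/8)m$. The factor $1+O(\delta_j)$ is absorbed when $j$ is large. ∎

### A Single Distribution

We first defeat one algorithm while changing a given planting only on a high level.

**Lemma 5.3** *Suppose $\mathcal{NP}\not\subseteq\mathcal{BPP}$. Let $F$ be a finite planting, let $0<\epsilon<1/10$, let $J$ be an integer, and fix a randomized polynomial-time algorithm. There are $n\ge J$ and a planting $F'$ under which*
$$\Pr\big(|\hat Z-Z^*|>n^{\kappa-\epsilon}\big)>\tfrac25 .$$
*Here $F'$ is either $F$ itself or $F$ with one more level $j\ge J$.*

**Proof.** Suppose not. We show how to solve Petrank's problem in randomized polynomial time. Constants may now depend on $F$, $\epsilon$, $J$ and the algorithm. Instances of bounded size are solved by enumeration.

Given an instance with $m$ large, take $j=\lceil\sqrt{C\log_2m}\,\rceil$ for a large integer constant $C$, and define $n$ by (8). Then $\delta_j^{-1}=m^{C+o(1)}$, and $n$ is polynomial in $m$. Since $R=m^{O(1)}$, we can choose $C$ so that $M_j\ge1$ and $R\le n^{\epsilon/2}$. For large $m$, both $j$ and $n$ exceed $J$, and $j$ exceeds every level of $F$. Let $F'$ be $F$ with the pattern of the instance planted on level $j$.

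Both plantings can be sampled in polynomial time. The types can be listed, their probabilities are powers of 2, and the digits of a location are zeros and fair bits. Each parameter is a rational affine function of a few uniform variables. So any polynomial number of digits of the $n$ customers can be generated with total variation error $o(1)$.

For either planting, draw a sample, run the algorithm, and compute $B-\hat Z$ to within 1. By our supposition, Lemma 3.2 and (4), the result is within $2n^{\kappa-\epsilon}$ of $E[W]$ with probability at least $3/5-o(1)$. Here we use $\kappa-\epsilon>1/2$. The median of a constant number of independent repetitions has this accuracy with probability at least $9/10$.

By Lemma 3.3, $W$ is the sum of the contributions of the separate levels. The customers on the levels of $F$ have the same joint law under $F$ and under $F'$. Hence the two values of $E[W]$ differ by exactly $E[W_j]$. Subtracting the two medians estimates $E[W_j]$ to within $4n^{\kappa-\epsilon}$, with probability at least $4/5$.

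By (9), $\Gamma\ge n^{\kappa-\epsilon/2-o(1)}$, so this error is $o(\Gamma)$. By Lemma 5.2, comparing the estimate with $(1-3\rho/8)m\Gamma$ decides the instance. Thus $\mathcal{NP}\subseteq\mathcal{BPP}$, a contradiction. ∎

We can now complete the proof by diagonalization. Distributions on which worst-case hardness becomes typical were obtained in other settings by Li and Vitányi (1992) and by Gutfreund, Shaltiel and Ta-Shma (2007).

It suffices to treat rational $\epsilon<1/10$. List all pairs consisting of an algorithm and such an $\epsilon$, so that every pair occurs infinitely often. Let $F_0$ be the empty planting. At stage $t$, apply Lemma 5.3 to $F_{t-1}$ and the $t$th pair, with $J=J_t$, and obtain $F_t$ and $n_t$. Choose the $J_t$ increasing, larger than all levels already used, and such that
$$n_t\,2^{1-J_{t+1}}\le1/15 .$$

Let $\phi$ be the density of the union of the $F_t$. By Lemma 3.4 it is in $\mathcal D_q$, and the levels added after stage $t$ have total probability at most $2^{1-J_{t+1}}$. So samples of size $n_t$ from $F_t$ and from the union are within $1/15$ in total variation. Under $(\mu,\phi)$, the $t$th algorithm therefore errs by more than $n_t^{\kappa-\epsilon}$ with probability at least $\frac25-\frac1{15}=\frac13$. Since $n_t\ge J_t\to\infty$, the theorem follows. ∎

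## 6 Proof of Theorem 1.3

Let $\delta\le1/2$ be a power of 2 within a constant factor of $n^{-1/(4+q)}$. Bramel and Simchi-Levi discretize the six coordinates of a customer. We instead discretize the four coordinates of a vehicle (position, time and load), as in the state-space relaxations of Christofides, Mingozzi and Toth (1981). Rounding along the load coordinate then costs only a polylogarithmic amount for each position and time.

### Easing the Customers

Call a customer *small* if $w<\delta$ or $s<4\delta$. The *eased instance* is obtained by deleting the small customers and subtracting $\zeta=(\delta,0,4\delta,0)$ from the parameters of the others. Let $Z^-$ be its optimal cost.

**Lemma 6.1** $E[Z^*-Z^-]=O(n\delta^{1+q})$.

**Proof.** Permit any customer to be served alone at cost $2|Y|\le1$, whether or not this is feasible. By admissibility, this almost surely changes neither optimum.

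Ease the customers one at a time. At a given step, condition on everything except the parameters $\xi$ of the current customer. Let $f(\xi)\in[0,1]$ be the amount by which its presence raises the optimal cost, and put $f(\xi)=0$ if $\xi$ has a negative coordinate. The step lowers the cost by $h(\xi)=f(\xi)-f(\xi-\zeta)$, which lies in $[0,1]$.

With $Q=[0,1]^4$,
$$\int_Qh=\int_Qf-\int_{Q-\zeta}f\le{\rm vol}\big(Q\setminus(Q-\zeta)\big)\le5\delta .$$
Hölder's inequality gives $\int\phi h\le\|\phi\|_{1/|q|}(5\delta)^{1+q}$, where the norm is the supremum norm if $q=0$. Summing over the $n$ steps proves the lemma. ∎

### The Network

Divide the plane into squares of side $\delta/2$. Let $P_i$ be the center of the square that contains $Y_i$, so that $|P_i-Y_i|\le\delta/2$. The *nodes* are the triples $(P,t,a)$ in which $P$ is a center, $t$ and $a$ are multiples of $\delta$ in $[0,1]$, and $|P|\le t\le1-|P|$. There are three kinds of arcs.

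- A source is joined to every node, and every node is joined to a sink, each at cost $|P|$.
- A *travel arc* of cost $|P-P'|$ joins $(P,t,a)$ to a different node $(P',t',a')$ whenever $t'\ge t+|P-P'|$ and $a'\ge a$.
- For each customer $i$ that is not small, a *service arc* of cost 0 joins $(P_i,t,a)$ to $(P_i,t',a')$ whenever
$$t\ge e_i,\qquad t'\le l_i,\qquad t'-t\ge s_i-3\delta,\qquad a'-a\ge w_i-\delta .$$

Every arc between nodes either increases $t$, or keeps $t$ and increases $a$. So the network is acyclic. Let $\Lambda$ be the least cost of a flow from source to sink, of any value, that puts total flow 1 on the service arcs of each customer that is not small. This is a linear program of polynomial size.

**Lemma 6.2** $\Lambda\le Z^{\rm LP}+n\delta$.

**Proof.** By deleting customers from routes, we obtain a fractional solution of cost at most $Z^{\rm LP}$ that omits the small customers and covers each of the others exactly once.

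Consider one of its routes, in which the service of customer $i$ starts at time $t_i$. Round $t_i+\delta/2$ up and $t_i+s_i-\delta/2$ down to multiples of $\delta$. Round down the cumulative loads before and after the service. The results are the endpoints of a service arc of $i$. The margins of $\delta/2$ pay for moving the customers to their centers. Hence these endpoints are nodes, and consecutive service arcs either meet or are joined by a travel arc.

The route thus becomes a path whose cost exceeds $c_r$ by at most $\delta$ per customer. Adding these paths with weights $y_r$ gives the required flow. ∎

**Lemma 6.3** $Z^-\le\Lambda+n\delta+O(\delta^{-3}\log^2n)$.

**Proof.** We round an optimal flow by the method of Beck and Fiala (1981). The use of initial segments is borrowed from work on bin packing; see Eisenbrand, Pálvölgyi and Rothvoß (2013).

A *column* consists of the nodes with given $(P,t)$, ordered by $a$. There are $O(\delta^{-3})$ columns. Put $H=1+\log_2(1/\delta)$, and consider in each column the dyadic intervals of lengths $1,2,\dots,2^{H-1}$. Every node lies in $H$ of them, and every initial segment of the column is a disjoint union of at most $H$ of them.

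For each interval, the net inflow on service arcs is a linear form in the service flows, with coefficients $0$ and $\pm1$. Each service arc appears in at most $2H$ of these forms.

Suppose that $F>0$ service arcs have fractional flow. At most $F/2$ customers own such arcs, since each owns at least two. Fewer than $F/2$ forms involve more than $4H$ of them. So there is a nonzero change of the fractional flows that preserves these forms and the total of every customer. Move in that direction until some flow reaches 0 or 1, and repeat.

At the end, each customer has exactly one service arc with flow 1. A form starts to change only when it has at most $4H$ fractional variables, so it changes by at most $4H$. The net service inflow of the initial segment ending at $a$ therefore changes by an amount $\Delta(a)$ with $|\Delta(a)|\le D=4H^2$.

We restore flow conservation in each column as follows. Send $D$ additional units from the source to the lowest node. Send $D+\Delta(a)\ge0$ additional units from node $a$ to the next node of the column, or to the sink if $a=1$. Arcs within a column cost nothing, so the total additional cost is $O(\delta^{-3}H^2)$.

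Now hold the service arcs fixed. The remaining flow solves a minimum cost flow problem with integer supplies, so it can be made integral at no greater cost. The whole flow then splits into paths from source to sink, and these use exactly one service arc of each customer of the eased instance.

Let a vehicle follow each path. On a service arc of $i$, it goes from $P_i$ to $Y_i$, serves for time $s_i-4\delta$, and returns to $P_i$. This fits between $t\ge e_i$ and $t'\le l_i$, and it adds at most $\delta$ to the length. The eased loads on a path add up to at most 1. Taking shortcuts gives a feasible solution of the eased instance with the stated cost. ∎

Let $L$ be $\Lambda-n\delta$, computed from below to within 1. By Lemma 6.2, $L\le Z^{\rm LP}$. By Lemmas 6.1 and 6.3,
$$E[Z^*-L]=O\big(n\delta^{1+q}+n\delta+\delta^{-3}\log^2n\big)=O(n^{\kappa}\log^2n).$$
This proves Theorem 1.3. ∎

## 7 Consequences for Column Generation

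In practice, routes are often allowed to visit a customer more than once. This can only lower the linear programming bound, so Theorem 1.1 applies to that relaxation too. The proof of Lemma 6.2 works for such routes if one deletes visits rather than customers, so Theorem 1.3 applies as well. Within each class $\mathcal D_q$ with $-1<q\le0$, forbidding repeated visits therefore does not improve the worst-case exponent.

The half-integral solution in a good block of Section 4 violates a subset-row inequality of Jepsen, Petersen, Spoorendonk and Pisinger (2008). One might hope that such cuts lower the exponent. Theorem 1.2 shows that, unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no polynomial-time combination of cuts, branching and heuristics brings it below $\kappa$ throughout $\mathcal D_q$. In particular, under the same assumption, the vanishing relative gap in the model of Bramel and Simchi-Levi does not imply that the integer problem can be solved in polynomial time with high probability.

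Our distributions are designed for the purpose, and the constants are large. The lower bounds say nothing about instances of benchmark size, or about any particular natural density. The main question left open is the exact exponent for Lipschitz densities.
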